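\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\def\R{\mathcal{R}}
\def\P{\mathcal{P}}
\def\O{\mathcal{O}}
\def\M{\mathcal{M}}
\def\G{\mathcal{G}}
\def\GS{\mathcal{S}}
\def\GN{\mathcal{N}}
\def\GH{\mathcal{H}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{\LARGE \bf A short proof of the linking condition for fault detection\\ and isolation in MIMO Multi-hop Control Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
In a MIMO Multi-hop Control Network (MCN), each input and output of a linear plant is relayed over its own set of routing paths. Suppose that each faulty node injects one signal, with a non-zero transfer function, into every data flow that it affects. D'Innocenzo, Di Benedetto and Smarra showed that disjoint fault-to-output paths exist in the structured model of the MCN exactly when they exist in a graph built from the plant and the routing. We give a short proof: the two graphs become identical once each data flow is collapsed into its output. For structurally observable models, their condition for generic Fault Detection and Isolation (FDI) then follows from a theorem of Commault et al.
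\end{abstract}

\section{Introduction} \label{secIntro}

When a control loop is closed over a multi-hop wireless network, any relay can corrupt the data that it forwards. Whether the controller can tell which relays are responsible depends both on the plant and on the routing. Multi-hop Control Networks \cite{Alur11} describe the two in a single model.

For MIMO plants the question is answered in \cite{DDS13} by comparing two graphs. The first is the structured graph of the dynamics, where each data flow appears as a delay line; FDI theory applies to this graph. The second shows each data flow as a copy of its routing graph; this is the graph that a designer controls. The main theorem \cite[Theorem 4]{DDS13} says that $r$ faulty nodes can be joined to the measurements by disjoint paths in the first graph if and only if this can be done in the second.

\textbf{Paper contribution:} We derive this theorem from one observation: \emph{a data flow has only one exit}. A family of disjoint paths therefore crosses it at most once, and its interior can be collapsed into the exit. Once this is done, the two graphs are equal. The proof (Lemma~\ref{lemCollapse} and Theorem~\ref{thMain}) uses no outside result. It also shows that the condition can be tested on the collapsed graph, which contains neither delays nor relays.

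We keep the hypotheses of \cite{DDS13}: one failure signal per node, non-zero transfer functions, and, for the statement on FDI, structural observability. For a node at which a data flow terminates, the statement in \cite{DDS13} needs a convention. We explain this after Definition~\ref{defGraphs} and cover both natural choices.

\textbf{Related work:} The SISO problem is treated in \cite{DDS13TAC}. The MIMO model and the equivalence proved here are due to \cite{DDS13}. The proof given there separates the faulty nodes by network, cuts the paths at the inputs and outputs of the plant, and transfers the pieces one at a time. Each implication is handled separately, through about two dozen displayed statements in total. Our argument needs neither the separation nor the cutting, and treats actuation and sensing alike. The same authors pursue the subject in \cite{DSD15,DSD16}; we have seen only the abstracts of these two papers, so our comparison of proofs is with \cite{DDS13}.

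The passage from disjoint paths to FDI is due to \cite{CDSM02}, and we use it as \cite{DDS13} does. Our graph operations are standard. Collapsing a subgraph with one exit is a form of the butterfly contraction of \cite{JRST01} (see also the vertex bypass in \cite{Huntsman17}), and attaching auxiliary terminals is a usual device for network flows \cite{FF62}. We claim no novelty for these operations, only for the proof that they give.

\textbf{Notation:} Graphs are finite and directed. A path is \emph{simple} if it repeats no vertex, and it may consist of a single vertex. An \emph{$r$-linking} from $X$ to $X'$ is a family of $r$ simple, pairwise vertex disjoint paths, each starting in $X$ and ending in $X'$.

\section{MCN model} \label{secModel}

We recall the part of the model of \cite{DDS13} that is needed. A MCN $\M$ contains a sampled LTI plant $\P$ with inputs $\tilde U=\{\tilde u_1,\ldots,\tilde u_m\}$ and outputs $\tilde Y=\{\tilde y_1,\ldots,\tilde y_\ell\}$. The controller sends $U=\{u_1,\ldots,u_m\}$ through a network with node set $V_\R$, and receives $Y=\{y_1,\ldots,y_\ell\}$ through a network with node set $V_\O$. Each scalar signal has its own periodic schedule and link weights.

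\begin{definition}\label{defChannel}
The \emph{channels} of $\M$ are its $m+\ell$ data flows $\R_1,\ldots,\R_m,\O_1,\ldots,\O_\ell$. A channel $\sigma$ has an input $a_\sigma$ and an output $b_\sigma$:
\[
(a_{\R_i},b_{\R_i})=(u_i,\tilde u_i),\qquad (a_{\O_j},b_{\O_j})=(\tilde y_j,y_j).
\]
The links scheduled for $\sigma$ form its \emph{routing graph} $G_\sigma$, which is a union of simple paths from a node $s_\sigma$ to a node $t_\sigma$. For $\R_i$ these two nodes are the controller and the $i$-th actuator. For $\O_j$ they are the $j$-th sensor and the controller.
\end{definition}

\textbf{Nominal MCN:} The schedule and the weights determine the transfer function from $a_\sigma$ to $b_\sigma$, which has the form
\begin{equation}\label{eqNominal}
\sum_{d=1}^{D_\sigma}\gamma_\sigma(d)\,z^{-d}\not\equiv 0 .
\end{equation}

\textbf{Faulty MCN:} A faulty node $v$ affects a set $\phi(v)$ of channels, each of which has $v$ in its routing graph. In \cite{DDS13} these are the channels in which $v$ transmits; we allow any such set. A signal injected by $v$ into $\sigma\in\phi(v)$ reaches $b_\sigma$ through a transfer function
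\begin{equation}\label{eqFault}
\sum_{d=1}^{D_\sigma}\gamma_{v,\sigma}(d)\,z^{-d}\not\equiv 0 .
\end{equation}
That \eqref{eqNominal} and \eqref{eqFault} do not vanish is part of the model \cite[Section II]{DDS13}.

\begin{assumption}\label{assOne}
A faulty node $v$ injects the same signal $f_v$ into all channels of $\phi(v)$.
\end{assumption}

This is Assumption 1 of \cite{DDS13}, and it is in force until Section~\ref{secRemove}. We fix distinct faulty nodes $v_1,\ldots,v_r\in V_\R\cup V_\O$ and write $F=\{f_{v_1},\ldots,f_{v_r}\}$.

\section{Structured model of a MCN} \label{secStructured}

Replacing each non-zero entry of a state space model by a free parameter gives a \emph{structured system} \cite{DCW03}. Its graph has a vertex for each variable, and an edge $(w,w')$ when $w$ appears in the equation for $w'$. We write $(V_\P,E_\P)$ for the graph of the plant, whose vertices are $\tilde U$, $\tilde Y$ and the plant states.

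By \eqref{eqNominal} and \eqref{eqFault}, channel $\sigma$ is realized by the delay line
\begin{align*}
x_{\sigma,d}(k+1)={}&x_{\sigma,d+1}(k)+\gamma_\sigma(d)\,a_\sigma(k)\\
&+\sum_{f_v\in F:\ \sigma\in\phi(v)}\gamma_{v,\sigma}(d)\,f_v(k),\\
b_\sigma(k)={}&x_{\sigma,1}(k),
\end{align*}
where $1\le d\le D_\sigma$ and $x_{\sigma,D_\sigma+1}=0$. We denote by $\M_\lambda$ the structured system associated with the cascade of these delay lines and the plant. Following \cite{DDS13}, we draw it with the interconnection signals $\tilde U$ and $\tilde Y$ kept as vertices.

\begin{definition}\label{defStructured}
Let $K=V_\P\cup U\cup Y\cup F$. The \emph{structured graph} $\GS$ has the vertices in $K$ and the vertices $x_{\sigma,d}$. Its edges are those of $E_\P$ and, for each channel $\sigma$:
\begin{itemize}
\item the chain $x_{\sigma,D_\sigma}\to\cdots\to x_{\sigma,1}\to b_\sigma$;
\item $(a_\sigma,x_{\sigma,d})$ whenever $\gamma_\sigma(d)\neq0$;
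\item $(f_v,x_{\sigma,d})$ whenever $\sigma\in\phi(v)$ and $\gamma_{v,\sigma}(d)\neq0$.
\end{itemize}
\end{definition}

This is the graph $(V_{\M_\lambda},E_{\M_\lambda})$ of \cite{DDS13}.

\section{FDI on structured systems} \label{secFDIstruct}

Consider a linear system with known inputs, measured outputs, $r$ scalar faults and no disturbances. The \emph{diagonal FDI problem} asks for a bank of Luenberger observers, driven by the inputs and outputs, that produces $r$ residuals. The transfer matrix from the faults to the residuals must be diagonal, with no zero on its diagonal. For a structured system, the problem is \emph{generically solvable} if it is solvable for almost all values of the free parameters.

The following result is needed only to turn the main theorem into a statement about FDI.

\begin{theorem}[{\cite[Theorem 3]{CDSM02}}, without disturbances]\label{thCDSM}
For a structurally observable system with $r$ faults, the diagonal FDI problem is generically solvable if and only if the graph of the system contains an $r$-linking from the faults to the outputs.
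\end{theorem}

\section{FDI of faulty nodes on MCN\lowercase{s}} \label{secMain}

We now define the graph that \cite{DDS13} compares with $\GS$, and the smaller graph to which both will be reduced.

\begin{definition}\label{defGraphs}
For each channel $\sigma$ take a separate copy $\hat G_\sigma$ of $G_\sigma$. Write $v^\sigma$ for the copy of a node $v$, and $\hat s_\sigma,\hat t_\sigma$ for the copies of $s_\sigma,t_\sigma$.

The \emph{network graph} $\GN$ is the disjoint union of the plant graph and all the $\hat G_\sigma$, together with the edges $(\hat t_{\R_i},\tilde u_i)$ and $(\tilde y_j,\hat s_{\O_j})$ for all $i,j$. We set
\[
\Gamma(v)=\{v^\sigma:\sigma\in\phi(v)\},\qquad T=\{\hat t_{\O_1},\ldots,\hat t_{\O_\ell}\}.
\]

The \emph{reduced graph} $\GH$ has vertex set $K$. Its edges are those of $E_\P$, the edges $(a_\sigma,b_\sigma)$ for all $\sigma$, and the edges $(f_v,b_\sigma)$ for $f_v\in F$ and $\sigma\in\phi(v)$.
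\end{definition}

In the notation of \cite{DDS13}, $\GN=(\mathcal V,\mathcal E)$ and $T=\{v_{y,c,1},\ldots,v_{y,c,\ell}\}$. There, $\Gamma(v)$ contains all copies of $v$. This agrees with our definition unless $v=t_\sigma$ for some $\sigma$, because every other node of $G_\sigma$ transmits in $\sigma$.

If $v=t_\sigma$, one must either drop $v^\sigma$ from $\Gamma(v)$ or let $f_v$ act on $\sigma$. Otherwise the receiving controller would be a trivial counterexample: its copies lie in $T$, although it transmits nothing. The two conventions are two choices of $\phi(v)$, so both are covered below.

\begin{example}\label{exGraph}
We use a smaller variant of the example in \cite{DDS13}. Let $m=\ell=2$, and let the plant graph consist of the paths $\tilde u_i\to x_i\to\tilde y_i$, $i=1,2$, and the edge $(x_1,x_2)$. Let two faulty relays $p,q$ have $\phi(p)=\{\R_2\}$ and $\phi(q)=\{\O_2\}$. Then $\GH$ adds to the plant graph the edges $(u_i,\tilde u_i)$, $(\tilde y_i,y_i)$, $(f_p,\tilde u_2)$ and $(f_q,y_2)$, however large the two networks are.
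\end{example}

\begin{lemma}\label{lemCollapse}
Let the vertices of a graph $\G$ be partitioned into a set $K$ and blocks $B_\sigma$. Suppose that each block has an \emph{exit} $b_\sigma\in K$ such that:
\begin{itemize}
\item[(i)] every edge leaving $B_\sigma$ ends at $b_\sigma$;
\item[(ii)] $b_\sigma$ is reachable from every vertex of $B_\sigma$.
\end{itemize}
Define the \emph{collapse} of $\G$ by redirecting to $b_\sigma$ every edge from $K$ into $B_\sigma$, and then deleting the blocks. For $F,Y\subseteq K$, the graph $\G$ has an $r$-linking from $F$ to $Y$ if and only if its collapse has one.
\end{lemma}

\begin{proof}
($\Rightarrow$) By (i), a path of the linking that steps from $w\in K$ into $B_\sigma$ stays there until it steps to $b_\sigma$, and $(w,b_\sigma)$ is an edge of the collapse. So erasing all block vertices from the linking leaves a linking of the collapse.

($\Leftarrow$) Each edge of the linking that is missing from $\G$ has the form $(w,b_\sigma)$, where $\G$ has an edge from $w$ into $B_\sigma$. By (i) and (ii), we can replace it by a simple path from $w$ to $b_\sigma$ whose interior lies in $B_\sigma$. A linking has at most one edge ending at $b_\sigma$. Hence each block is used at most once, and the new paths are simple and disjoint.
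\end{proof}

\begin{theorem}\label{thMain}
Let $\M$ be a MCN as in Section~\ref{secModel}, with faulty nodes $v_1,\ldots,v_r$ satisfying Assumption~\ref{assOne}. The following are equivalent:
\begin{itemize}
\item[(a)] $\GS$ has an $r$-linking from $F$ to $Y$;
\item[(b)] for some $\bar v_1\in\Gamma(v_1),\ldots,\bar v_r\in\Gamma(v_r)$, the graph $\GN$ has an $r$-linking from $\{\bar v_1,\ldots,\bar v_r\}$ to $T$;
\item[(c)] $\GH$ has an $r$-linking from $F$ to $Y$.
\end{itemize}
\end{theorem}

\begin{proof}
Extend $\GN$ to a graph $\GN^+$ by adding the vertices of $U$, $Y$ and $F$, the edges $(u_i,\hat s_{\R_i})$ and $(\hat t_{\O_j},y_j)$, and an edge from each $f_v$ to each vertex of $\Gamma(v)$. No edge enters $U\cup F$ and none leaves $Y$. Thus removing or attaching the two end vertices of each path shows that (b) holds if and only if $\GN^+$ has an $r$-linking from $F$ to $Y$.

Apply Lemma~\ref{lemCollapse} to $\GS$, with the delay lines as blocks, and to $\GN^+$, with the copies $\hat G_\sigma$ as blocks. In both graphs:
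\begin{itemize}
\item The part outside the blocks is $(K,E_\P)$.
\item Only one edge leaves block $\sigma$. It goes to $b_\sigma$ from $x_{\sigma,1}$, respectively $\hat t_\sigma$, and this vertex is reachable from the whole block. So (i) and (ii) hold.
\item The vertices of $K$ with an edge into block $\sigma$ are $a_\sigma$ and the $f_v$ with $\sigma\in\phi(v)$. For $\GS$ this is because \eqref{eqNominal} and \eqref{eqFault} are non-zero; for $\GN^+$ it holds by construction.
\end{itemize}
Both collapses therefore equal $\GH$, and each of (a) and (b) is equivalent to (c).
\end{proof}

The equivalence of (a) and (b) is \cite[Theorem 4]{DDS13}. It yields the FDI condition of that paper.

\begin{corollary}\label{corFDI}
In the setting of Theorem~\ref{thMain}, let $\M_\lambda$ be structurally observable. The diagonal FDI problem for $F$ is generically solvable in $\M_\lambda$ if and only if (b), or equivalently (c), holds.
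\end{corollary}

\begin{proof}
By Theorems~\ref{thCDSM} and~\ref{thMain}, we need only check that drawing $\tilde U$ and $\tilde Y$ as vertices does not affect (a). Substituting these signals out of the equations replaces each passage through them by a direct edge. Erasing them from a linking of $\GS$ thus leaves a linking. Conversely, reinserting them in a linking repeats no vertex. Indeed, $\tilde u_i$ is inserted only immediately after $x_{\R_i,1}$. Likewise, $\tilde y_j$ is inserted only where a path enters the delay line of $\O_j$, and this happens at most once because that line leads only to $y_j$.
\end{proof}

As in \cite{DDS13}, genericity refers to the free parameters of $\M_\lambda$, and not directly to the link weights. The graph $\GH$ depends only on the plant graph and on the sets $\phi(v)$. This explains the observation in \cite{DDS13} that the order of the transmissions plays no role in the condition.

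\begin{example}\label{exApply}
In Example~\ref{exGraph}, every path of $\GH$ from $f_p$ or $f_q$ to $Y$ ends at $y_2$, so (c) fails. If $p$ also relays $\R_1$, then $\GH$ gains the edge $(f_p,\tilde u_1)$. The paths $f_p\to\tilde u_1\to x_1\to\tilde y_1\to y_1$ and $f_q\to y_2$ then form a $2$-linking.
\end{example}

\section{Dropping Assumption~\ref{assOne}} \label{secRemove}

Suppose now that a node $v$ may inject a separate signal $f_{v,\sigma}$ into each $\sigma\in\phi(v)$, again through \eqref{eqFault}. The same argument decides whether these individual signals can be isolated from one another.

\begin{proposition}\label{propSeparate}
Let $F$ consist of $r$ distinct signals $f_{v,\sigma}$. Treat each as a fault that affects only $\sigma$, with $\{v^\sigma\}$ in place of $\Gamma(v)$. Then Theorem~\ref{thMain} remains true, and so does Corollary~\ref{corFDI} when $\M_\lambda$ is structurally observable. In particular, (a)--(c) fail if two signals of $F$ share a channel.
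\end{proposition}

\begin{proof}
The proofs use only two facts about the faults: their sets $\Gamma$ are pairwise disjoint, and a fault enters the delay line of $\sigma$ exactly when its set $\Gamma$ meets $\hat G_\sigma$. Both remain true. In $\GH$, two signals on channel $\sigma$ have $b_\sigma$ as their only successor, so they cannot start disjoint paths to $Y$.
\end{proof}

Identifying only the responsible nodes, without separating their signals, is a different problem. It is discussed in \cite[Section VI]{DDS13}, and we make no claim about it here.

\end{document}
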